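# A Reverse Donsker–Varadhan Inequality and Stable Mutual Information Estimation without Exponential Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator of mutual information is *stable* if its mean never exceeds the true value, whatever the distribution. The usual stable estimators either saturate at the logarithm of the sample size or have a variance exponential in the information. The reverse Jensen estimator of Wunder et al. was designed to escape this trade-off and was tested on correlated Gaussian vectors. We ask whether any stable estimator can escape it on that benchmark. The answer depends on the correlation $\rho$ per coordinate. In dimension $d$ with $\rho=d^{-a}$, $0<a<1/2$, we construct a stable estimator whose bias and variance both vanish, using a number of samples polynomial in the information. For fixed $\rho>1/2$, every stable estimator with subexponential sample size and variance misses a constant fraction of the information. The construction rests on a reversal of the Donsker–Varadhan inequality.

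## I. Introduction

The Donsker–Varadhan inequality underlies many variational estimators of mutual information (MI). For probability measures $\mu,\nu$ and a function $\phi$, Jensen's inequality gives

$$\mathbb E_\mu[\phi]-\log\mathbb E_\nu[e^{\phi}]\le D(\mu\|\nu).\tag{1}$$

The second expectation is hard to estimate. In [2], the resulting MI estimators are shown to have a variance exponential in the MI. In [3], distribution-free confidence bounds on MI are shown to be at most logarithmic in the sample size. In [4], it is asked whether unbiased estimation of the lower bound can be combined with smaller variance. For this purpose, Wunder, Groß, Fritschek and Schaefer [1] reverse Jensen's inequality under a bound on a moment ratio. They aim at an estimator that is stable and has small bias and variance, and they evaluate it on correlated Gaussians.

We study whether an estimator with these three properties exists on that benchmark. The difficulty is that stability must also hold for non-Gaussian data, for which the covariance gives no lower bound on the MI [5]. To our knowledge, Theorem 2 gives the first stable estimator with vanishing mean squared error from a number of Gaussian samples polynomial in a diverging MI.

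Section II proves the reverse inequality, and Section III derives the estimator. Section IV evaluates the benchmark and proves the converse for strong correlation. Section V discusses limitations.

## II. A Reverse Donsker–Varadhan Inequality

Let $d\ge2$, let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $G\sim\gamma$ be independent of all other variables. For $U\sim\mu$, set

$$S_t=\sqrt t\,U+G,\qquad D_t(\mu)=D\big(\mathrm{law}(S_t)\,\|\,\mathcal N(0,(1+t)\mathrm{Id})\big).$$

If $\mu$ has a finite second moment, then $D_t(\mu)=\mathbb E[\kappa_t(U)]-I(U;S_t)$, where

$$0\le \kappa_t(u):=\frac d2\log(1+t)+\frac{t(|u|^2-d)}{2(1+t)}\le\frac t2\max\{|u|^2,d\}.\tag{2}$$

The I-MMSE formula [6] and the entropy decay implied by the Gaussian log-Sobolev inequality [7] give, respectively,

$$D_t(\mu)=\mathbb E[\kappa_t(U)]-\frac12\int_0^t\mathbb E\big|U-\mathbb E[U|S_r]\big|^2dr,\qquad D_t(\mu)\le t\,D(\mu\|\gamma).\tag{3}$$

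We write $\mathbb V$ for the variance. A random vector $V$ satisfies the Poincaré inequality $\mathrm{PI}(c)$ if $\mathbb V[h(V)]\le c\,\mathbb E|\nabla h(V)|^2$ for all smooth $h$ with $h(V)\in L^2$.

### A. Polynomial Approximation

The first lemma iterates the Poincaré inequality, as is done for higher-order Stein kernels in [8]. Polynomial approximation at the Gaussian rate is known under strong log-concavity [9], which is not available here.

**Lemma 1.** *Let $V$ have moments of all orders and satisfy $\mathrm{PI}(1/N)$, and let $1\le k\le N$ be an integer. If $g(V+G)\in L^2$ is orthogonal to all polynomials in $V+G$ of degree less than $k$, then*

$$\mathbb E\big[\mathbb E[g(V+G)|V]^2\big]\le (k/N)^k\,\mathbb E[g(V+G)^2].$$

*Proof.* We work in $L^2(V,G)$ and write $f$ for $f(V+G)$. Let $\Pi_j$ be the projection onto Hermite degree at most $j$ in $G$, and let $A=\mathbb E[\,\cdot\,|G]$. These orthogonal projections commute.

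For $f\in L^2$, the function $h(v)=\mathbb E f(v+G)$ is smooth, and $f=\sum_\alpha\partial^\alpha h(V)H_\alpha(G)/\alpha!$ with the Hermite polynomials $H_\alpha$. The part of degree $i$ has squared norm $e_i(f)=\sum_{|\alpha|=i}\mathbb E[\partial^\alpha h(V)^2]/\alpha!$. Applying $\mathrm{PI}(1/N)$ to each $\partial^\alpha h$ gives

$$\|(1-A)\Pi_jf\|^2=\sum_{|\alpha|\le j}\frac{\mathbb V[\partial^\alpha h(V)]}{\alpha!}\le\frac1N\sum_{i=1}^{j+1}i\,e_i(f).\tag{4}$$

Fix $0\le j<k$. For a polynomial $p$ of degree at most $j$, (4) yields $\|(1-A)p\|^2\le\frac jN\|p\|^2$. Equivalently, $\|(1-A)p\|^2\le\frac j{N-j}\|Ap\|^2$.

The map $p\mapsto\mathbb E\,p(V+\cdot)$ preserves the leading homogeneous part, so it is a bijection on polynomials of degree at most $j$. Choose $p$ with $Ap=A\Pi_jg$. Then

$$0=\langle g,p\rangle=\|A\Pi_jg\|^2+\langle(1-A)\Pi_jg,(1-A)p\rangle,$$

and Cauchy–Schwarz gives $\|A\Pi_jg\|^2\le\frac j{N-j}\|(1-A)\Pi_jg\|^2$. Using (4) for $g$, we obtain

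$$\|\Pi_jg\|^2\le\frac N{N-j}\|(1-A)\Pi_jg\|^2\le\frac{j+1}{N-j}\|\Pi_{j+1}g\|^2.$$

Hence $\|\Pi_0g\|^2\le\binom Nk^{-1}\|g\|^2\le(k/N)^k\|g\|^2$. ∎

### B. Measures with a Poincaré Inequality

Let $B=\{u:|u|^2\le2d\}$. Let $\mathcal K_k$ be the set of polynomials $\phi$ of degree at most $2k$ with

$$\int_Be^{\phi}\,d\gamma\le1,\qquad\sup_B|\phi|\le M:=(4d)^k.$$

As in [10], we insert polynomial estimators into the I-MMSE formula.

**Lemma 2.** *Let $0<4kt\le s\le1/16$. Let $\mu$ be a probability measure on $B$ for which $S_s$ satisfies $\mathrm{PI}(2)$. Then some $\phi\in\mathcal K_k$ satisfies*

$$D_t(\mu)\le t\,\mathbb E_\mu[\phi]+t\,d\,(4kt/s)^k.$$

*Proof.* For $0<r\le t$, let $p_r(S_r)$ be the coordinatewise $L^2$ projection of $U$ onto polynomials in $S_r$ of degree less than $k$. Its coefficients are continuous in $r$. Define

$$\phi(u)=\frac{\kappa_t(u)}t-\frac1{2t}\int_0^t\mathbb E\big|u-p_r(\sqrt r\,u+G)\big|^2dr.$$

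This is a polynomial of degree at most $2k$, and (3) gives

$$D_t(\mu)-t\,\mathbb E_\mu[\phi]=\frac12\int_0^t\mathbb E\big|\mathbb E[U|S_r]-p_r(S_r)\big|^2dr.\tag{5}$$

Realize $S_r$ as $\sqrt{1-r/s}\,(V+G')$, with $V=\sqrt{r/(s-r)}\,S_s$ and an independent $G'\sim\gamma$. Then $V$ satisfies $\mathrm{PI}(4t/s)$. Let $g$ be the $l$-th coordinate of $\mathbb E[U|S_r]-p_r(S_r)$. It is orthogonal to polynomials of degree less than $k$, so Lemma 1 gives

$$\|g\|^2=\mathbb E[U_lg]=\mathbb E\big[U_l\,\mathbb E[g|S_s]\big]\le\|U_l\|\,(4kt/s)^{k/2}\|g\|.$$

The integrand in (5) is therefore at most $2d(4kt/s)^k$, which proves the inequality.

It remains to show $\phi\in\mathcal K_k$. Under any other prior $\lambda$ on $B$, the error of $p_r$ is at least that of the conditional mean. Thus (3) gives $t\,\mathbb E_\lambda[\phi]\le D_t(\lambda)\le tD(\lambda\|\gamma)$. Taking $d\lambda\propto e^\phi\mathbf 1_Bd\gamma$ yields $\int_Be^\phi d\gamma\le1$.

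A polynomial $q$ of degree at most $j$ satisfies $\|\partial_eq\|_{L^2(\gamma)}\le\sqrt j\,\|q\|_{L^2(\gamma)}$ for unit vectors $e$. By Taylor's formula,

$$\|q(v+\cdot)\|_{L^2(\gamma)}\le(1+|v|)^j\|q\|_{L^2(\gamma)}.$$

Since $\mathbb E|p_r(S_r)|^2\le2d$, some $u_0\in B$ has $\mathbb E|p_r(\sqrt r\,u_0+G)|^2\le2d$. For $u\in B$ we have $(1+\sqrt r|u-u_0|)^2\le2d$, and hence $\mathbb E|p_r(\sqrt r\,u+G)|^2\le(2d)^k$. Together with (2), this gives $-M\le\phi\le d$ on $B$. ∎

### C. General Measures

An arbitrary measure need not satisfy a useful Poincaré inequality, but a suitable reweighting does. The extraction of concentrated pieces by entropy arguments is in the spirit of [11]. The second variation used below goes back to [12]; see [13] for its relation to Poincaré inequalities.

**Lemma 3.** *For $s,t>0$ and any probability measure $\nu$ on $B$, the functional*

$$\Phi(\mu)=\frac{D_t(\mu)}{4t}+2D_s(\mu)-D(\mu\|\nu)$$

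*has a maximizer among probability measures on $B$. Under this maximizer, $S_s$ satisfies $\mathrm{PI}(2)$.*

*Proof.* By dominated convergence, $D_t$ and $D_s$ are weakly continuous on the compact set of probability measures on $B$. Since $D(\cdot\|\nu)$ is lower semicontinuous, a maximizer $\mu$ exists, and $D(\mu\|\nu)<\infty$.

Let $f$ be bounded with $\mathbb E_\mu f=0$. Replacing $\mu$ by $(1+\varepsilon f)\mu$ multiplies the law of $S_r$ by $1+\varepsilon\mathbb E[f(U)|S_r]$. The second derivative of $\Phi$ at $\varepsilon=0$ is therefore

$$\frac1{4t}\big\|\mathbb E[f(U)|S_t]\big\|^2+2\big\|\mathbb E[f(U)|S_s]\big\|^2-\|f(U)\|^2\le0.$$

So $f\mapsto\mathbb E[f(U)|S_s]$ has squared norm at most $1/2$ on centered functions, and the same holds for its adjoint. With the Gaussian Poincaré inequality,

$$\mathbb V[h(S_s)]=\mathbb E\,\mathbb V[h(S_s)|U]+\mathbb V\,\mathbb E[h(S_s)|U]\le\mathbb E|\nabla h(S_s)|^2+\tfrac12\mathbb V[h(S_s)].\qquad∎$$

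By (1), every $\phi\in\mathcal K_k$ gives the lower bound $\mathbb E_\nu[\phi]\le D(\nu\|\gamma)$. After smoothing, the same polynomials also give an upper bound.

**Theorem 1.** *Let $m\ge1$ be an integer and $k=4(m+1)^2$. There is $t_m>0$, depending only on $m$, such that for all $0<t\le t_m$ and every probability measure $\nu$ on $B$,*

$$D_t(\nu)\le4t\sup_{\phi\in\mathcal K_k}\log\mathbb E_\nu\big[e^{\phi/2}\big]+t^md.$$

**Remark 1.** The term $\log\mathbb E_\nu[e^{\phi/2}]$ cannot be replaced by its Jensen lower bound $\mathbb E_\nu[\phi/2]$. By Carathéodory's theorem, some $\nu$ with $d^{O(k)}$ atoms has the same moments up to order $2k$ as $\gamma$ conditioned on $B$. It satisfies $\mathbb E_\nu[\phi]\le\log2$ on $\mathcal K_k$, while $D_t(\nu)\ge\frac d2\log(1+t)-O(k\log d)$.

*Proof.* Denote the supremum by $\Gamma$. It is finite, and nonnegative because $0\in\mathcal K_k$. Put

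$$F(r)=\sup_\mu\big\{D_r(\mu)-\tfrac14D(\mu\|\nu)\big\},$$

so that $D_r(\nu)\le F(r)\le rd$ by (2).

Let $J=2(m+1)$ and $t_j=t^{1-j/(2J)}$ for $0\le j\le J$. For small $t$ we have $4kt_j\le t_{j+1}\le\sqrt t\le1/16$ whenever $j<J$. Moreover,

$$\varepsilon:=(4kt_j/t_{j+1})^k=(4k)^kt^{m+1}.$$

For the pair $(t_j,t_{j+1})$, take the maximizer $\mu$ of Lemma 3 and then the polynomial $\phi$ of Lemma 2. By (1), $\mathbb E_\mu[\phi/2]\le D(\mu\|\nu)+\Gamma$. Therefore

$$\max\Phi\le\frac\Gamma2+\frac{\varepsilon d}4+2D_{t_{j+1}}(\mu)-\frac12D(\mu\|\nu)\le\frac\Gamma2+\frac{\varepsilon d}4+2F(t_{j+1}).$$

Since $4t_j\le1/4$ and $D_{t_{j+1}}\ge0$, we also have $F(t_j)\le4t_j\max\Phi$. Thus

$$F(t_j)\le2t_j\Gamma+t_j\varepsilon d+8t_jF(t_{j+1}).$$

Set $a_j=[F(t_j)-4t_j\Gamma]^+$. As $32t_{j+1}\le2$, we obtain $a_j\le\sqrt t\,\varepsilon d+8\sqrt t\,a_{j+1}$, and $a_J\le d$. Iteration gives

$$a_0\le\varepsilon d+(8\sqrt t)^Jd=\big((4k)^k+8^J\big)t^{m+1}d,$$

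which is at most $t^md$ for small $t$. ∎

## III. Stable Estimation of Mutual Information

Let $\mathbb P$ be the law of $Z=(X,Y)\in\mathbb R^d\times\mathbb R^d$, let $\mathbb Q$ be the product of its marginals, and let $I(\mathbb P)=D(\mathbb P\|\mathbb Q)$. In [1], stability refers to a marginal term whose mean is at least $\log\mathbb E_{\mathbb Q}[e^T]$, where $T$ is the critic. We take its consequence as the definition.

**Definition 1.** A function $\hat I$ of $n$ i.i.d. pairs is *stable* if, for every law $\mathbb P$, its mean exists (possibly $-\infty$) and $\mathbb E_{\mathbb P}[\hat I]\le I(\mathbb P)$.

### A. Bounds on Variance

InfoNCE is stable but never exceeds $\log n$ [14]. The Nguyen–Wainwright–Jordan (NWJ) estimator is a lower bound in mean, but at the optimal critic its variance with $n$ independent marginal samples is at least $(e^{I(\mathbb P)}-1)/n$ [2].

Other critics help only up to half of the MI. Let $b=\mathbb E_{\mathbb Q}[e^{2T}]/\mathbb E_{\mathbb Q}[e^T]^2$ be the moment ratio of [1]. Applying (1) to $2T$ gives

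$$\mathbb E_{\mathbb P}[T]-\log\mathbb E_{\mathbb Q}[e^T]\le\tfrac12I(\mathbb P)+\tfrac12\log b.$$

The NWJ and reverse Jensen bounds both lie below the left-hand side. We therefore replace the marginal term altogether.

### B. Gaussian Gibbs Measures

Let $\mathbb G$ be a centered nondegenerate Gaussian reference law with canonical correlations $\rho_1,\dots,\rho_d$. Invertible linear maps of $X$ and of $Y$ preserve the MI of every law. We may thus use coordinates in which $\mathbb G$ is a product of standard pairs with correlations $\rho_l$. Put

$$u_l=\frac{x_l+y_l}{\sqrt{2(1+\rho_l)}},\qquad\bar u_l=\frac{x_l-y_l}{\sqrt{2(1-\rho_l)}}.$$

Under $\mathbb G$, the vector $(U,\bar U)$ is standard Gaussian. The log-density of $\mathbb G$ with respect to the product of its marginals is

$$T(x,y)=I(\mathbb G)+\frac12\sum_l\rho_l(u_l^2-\bar u_l^2).\tag{6}$$

**Lemma 4.** *Suppose $2\rho_l/(1-\rho_l)\le t$ for all $l$. Let $\mathbb P$ be any law with $\mathbb E_{\mathbb P}\sum_l\rho_l(U_l^2+\bar U_l^2)<\infty$, and let $\nu$ be the law of $U$ under $\mathbb P$. Then*

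$$I(\mathbb P)\ge\mathbb E_{\mathbb P}[T]-D_t(\nu).$$

*Proof.* Under $\mathbb G$, write $X_l$ and $Y_l$ as $\sqrt{\rho_l}\,W_l$ plus independent noises, where $W\sim\gamma$ is Wyner's common variable [15]. Let $p$ denote densities in this model. Conditional independence and Bayes' rule give, for all $w$,

$$T(x,y)=\log\frac{p(w|y)}{p(w)}-\log\frac{p(w|x,y)}{p(w|x)}.$$

Now draw $(X,Y)$ from $\mathbb P$ and $W$ from $p(\cdot|X,Y)$. Both terms are integrable by the moment assumption. The mean of the first is at most $I(W;Y)+D(\mathrm{law}(W)\|\gamma)$, and the mean of the second is at least $I(W;Y|X)$. Since $I(W;Y)\le I(X;Y)+I(W;Y|X)$,

$$\mathbb E_{\mathbb P}[T]\le I(\mathbb P)+D(\mathrm{law}(W)\|\gamma).$$

The kernel $p(\cdot|x,y)$ has independent coordinates $\mathcal N(\sqrt{\tau_l}\,u_l,1-\tau_l)$, with $\tau_l=2\rho_l/(1+\rho_l)\le t/(1+t)$. So $W$ can be simulated from $S_t$ by a fixed Gaussian kernel that maps $\mathcal N(0,(1+t)\mathrm{Id})$ to $\gamma$. Data processing gives $D(\mathrm{law}(W)\|\gamma)\le D_t(\nu)$. ∎

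### C. The Estimator from the Reverse Inequality

Fix $m,k$ as in Theorem 1, and $0<\rho\le1/10$ with $t:=5\rho\le t_m$. Let $\mathcal C\subset\mathcal K_k$ be a maximal $1$-separated set in the supremum norm on $B$. A volume comparison gives

$$\log|\mathcal C|\le n_0:=\big\lceil(d+1)^{2k}\log(1+2M)\big\rceil.$$

Set $q_\phi=\frac12e^{\phi/2}$ on $B$ and $q_\phi=\frac12$ outside $B$.

**Definition 2.** For a reference law $\mathbb G$ with canonical correlations at most $2\rho$, and samples $Z^{(1)},\dots,Z^{(n_0)}$, let

$$\hat I_{\mathbb G}=\frac1{n_0}\sum_{i=1}^{n_0}\Big(T(Z^{(i)})-\frac t2|U^{(i)}|^2\,\mathbf 1\{U^{(i)}\notin B\}\Big)-4t(3+\Xi)-t^md,$$

$$\Xi=\frac1{|\mathcal C|}\sum_{\phi\in\mathcal C}\ \prod_{i=1}^{n_0}q_\phi(U^{(i)}).$$

The term $\Xi$ follows Robbins' method of mixtures [16]. Its second moment is at most one under $\mathbb G$, but its mean is large whenever some $\mathbb E_\nu[e^{\phi/2}]$ is large.

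**Lemma 5.** *The estimator $\hat I_{\mathbb G}$ is stable, and it is bounded above uniformly in $\mathbb G$.*

*Proof.* By (6) and $t=5\rho$, the summands are uniformly bounded above. Their mean is $-\infty$ unless $\mathbb E|U|^2$ and $\mathbb E\sum_l\rho_l\bar U_l^2$ are finite, so assume that they are. Lemma 4 then applies, because $4\rho/(1-2\rho)\le t$.

Let $\pi=\nu(B)$, and let $\nu_B$ be $\nu$ conditioned on $B$ (any law on $B$ if $\pi=0$). Convexity of $D_t$, (2) and Theorem 1 give

$$D_t(\nu)\le\frac t2\mathbb E\big[|U|^2\mathbf 1\{U\notin B\}\big]+4t\sup_{\phi\in\mathcal K_k}\pi\log\mathbb E_{\nu_B}[e^{\phi/2}]+t^md.$$

By concavity, $\pi\log\mathbb E_{\nu_B}[e^{\phi/2}]\le\log\mathbb E_\nu[2q_\phi]$. Passing from $\mathcal K_k$ to $\mathcal C$ costs at most $1/2$. By independence, $\mathbb E[\Xi]\ge|\mathcal C|^{-1}\max_{\phi\in\mathcal C}\mathbb E_\nu[q_\phi]^{n_0}$. The supremum is therefore at most

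$$\frac12+\log2+\frac{\log|\mathcal C|+\log\mathbb E[\Xi]}{n_0}\le3+\mathbb E[\Xi].$$

Hence $\mathbb E[\hat I_{\mathbb G}]\le\mathbb E[T]-D_t(\nu)\le I(\mathbb P)$. ∎

The reference law can be learned from the data, which gives the main result.

**Theorem 2.** *For every integer $m\ge1$ there is a constant $C_m$ with the following property. For all $d\ge2$, $0<\rho\le1/C_m$ and $n\ge d^{C_m}$, there is a stable estimator $\hat I$ from $n$ pairs such that*

$$0\le I(\mathbb P)-\mathbb E_{\mathbb P}[\hat I]\le C_m(\rho^md+\rho),\qquad\mathbb V_{\mathbb P}[\hat I]\le C_m\rho^2$$

*for every centered nondegenerate Gaussian law $\mathbb P$ with canonical correlations at most $\rho$.*

*Proof.* Below, $c$ and $C$ are absolute constants. If $\rho\le1/d$, then $I(\mathbb P)\le d\rho^2\le\rho$ and $\hat I=0$ suffices. Assume $\rho>1/d$.

Let $\hat\Sigma$ be the empirical second moment matrix of $n_1=n-n_0$ pairs. If it is nonsingular with canonical correlations at most $2\rho$, output $\hat I_{\mathbb G}$ for $\mathbb G=\mathcal N(0,\hat\Sigma)$, computed on the remaining pairs. Otherwise output $0$. Conditioning on $\hat\Sigma$ and using Lemma 5 proves stability.

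Now let $\mathbb P=\mathcal N(0,\Sigma)$ be as in the statement, and put $R=\hat I+t^md-I(\mathbb P)$. It suffices to prove $\mathbb E[R^2]\le C\rho^2$. Let $\delta=1/(10d^2)$ and

$$\mathcal E=\{(1-\delta)\hat\Sigma\preceq\Sigma\preceq(1+\delta)\hat\Sigma\}.$$

For $n_1\ge Cd/\delta^2$, we have $\Pr(\mathcal E^c)\le2e^{-cn_1\delta^2}$ [17, Th. 4.6.1].

*On $\mathcal E$.* Let $\Sigma_0$ be the block diagonal part of $\Sigma$. The bound on the canonical correlations is equivalent to $\Sigma\preceq(1+\rho)\Sigma_0$. Since $\delta\le\rho/20$,

$$\hat\Sigma\preceq\frac{(1+\rho)(1+\delta)}{1-\delta}\hat\Sigma_0\preceq(1+2\rho)\hat\Sigma_0,$$

so the output is $\hat I_{\mathbb G}$. Given $\hat\Sigma$, the vector $(U,\bar U)$ is centered Gaussian with covariance between $(1-\delta)\mathrm{Id}$ and $(1+\delta)\mathrm{Id}$. We bound the three random terms conditionally on $\hat\Sigma$.

- From $I(\mathbb P)=\frac12\log(\det\Sigma_0/\det\Sigma)$ and (6), we get $|\mathbb E[T]-I(\mathbb P)|\le C\delta d\le C\rho$. Also $\mathbb V[T]/n_0\le C\rho^2d/n_0\le C\rho^2$.
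- The chi-square tail bound gives $\mathbb E[|U|^4\mathbf 1\{U\notin B\}]\le C$.
- On $B$ we have $d\nu/d\gamma\le(1-\delta)^{-d/2}e^{\delta d}\le3$. Hence $\mathbb E[q_\phi(U)^2]\le\frac14(3+1)=1$ for all $\phi\in\mathcal C$. Independence and Minkowski's inequality give $\mathbb E[\Xi^2]\le1$.

Together, these show $\mathbb E[R^2\mathbf 1_{\mathcal E}]\le C\rho^2$.

*Outside $\mathcal E$.* Since $|U|^2+|\bar U|^2=Z^\top\hat\Sigma^{-1}Z$, almost surely

$$|R|\le C\Big(d+\frac1{n_0}\sum_iZ^{(i)\top}\hat\Sigma^{-1}Z^{(i)}+e^{n_0M/2}\Big).$$

Each quadratic form has Hotelling's law $n_1\chi^2_{2d}/\chi^2_{n_1-2d+1}$, with independent numerator and denominator. Its fourth moment is at most $Cd^4$. By Cauchy–Schwarz,

$$\mathbb E[R^2\mathbf 1_{\mathcal E^c}]\le Ce^{n_0M}\Pr(\mathcal E^c)^{1/2}\le d^{-2}\le\rho^2$$

once $n_1\ge Cn_0M/\delta^2$. This holds for $n\ge d^{C_m}$ with $C_m$ large enough. ∎

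## IV. The Gaussian Benchmark

Let $\mathbb P_\rho$ be the law used in the experiments of [1], consisting of $d$ independent standard pairs with correlation $\rho$. Then $I(\mathbb P_\rho)=-\frac d2\log(1-\rho^2)$.

**Example 1.** Let $\rho=d^{-a}$ with $0<a<1/2$, so that $I(\mathbb P_\rho)\sim d^{1-2a}/2$. Theorem 2 with $m>1/a$ gives a stable estimator whose mean squared error tends to zero, with $n$ polynomial in $I(\mathbb P_\rho)$. At this sample size, InfoNCE reports $O(\log d)$, and NWJ with the optimal critic has variance at least $e^{(1-o(1))I(\mathbb P_\rho)}$.

Some restriction on the correlation is necessary. The proof combines Wyner's random codebooks [15], the Gaussian auxiliary variable of [18], and a $\chi^2$ change of measure as in [19].

**Theorem 3.** *Fix $\rho\in(1/2,1)$. Every stable estimator from $n$ pairs with variance $\sigma^2<\infty$ under $\mathbb P_\rho$ satisfies*

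$$\mathbb E_{\mathbb P_\rho}[\hat I]\le\frac d4\log\frac{16(1+\rho)}{27(1-\rho)}+\frac12\log\big(n^3(1+\sigma^2)\big)+o(d),$$

*where the last term depends only on $\rho$ and $d$.*

**Remark 2.** The first term is strictly smaller than $I(\mathbb P_\rho)$, because $(1+\rho)^3(1-\rho)<27/16$ for $\rho\ne1/2$.

*Proof.* Let $\theta=2\rho-1$ and $W\sim\gamma$. Write $Z=\sqrt\theta\,(W,W)+\sqrt{1-\theta}\,Z'$ with an independent $Z'\sim\mathbb P_{1/2}$. Then $Z\sim\mathbb P_\rho$, and

$$I(X;Y|W)=\frac d2\log\frac43,\qquad I(W;Z)=\frac d2\log\frac{1+\rho}{3(1-\rho)}.\tag{7}$$

*Truncation.* Let $\ell$ be the density of $(W,Z)$ with respect to $\gamma\times\mathbb P_\rho$. Put $K=\exp(I(W;Z)+d^{2/3})$ and $\ell_1=(1-1/d)\min\{\ell,K\}$. The deficits

$$\alpha(w)=1-\mathbb E\,\ell_1(w,Z),\qquad\beta(z)=1-\mathbb E\,\ell_1(W,z)$$

have a common mean $\varepsilon\ge1/d$. Since $\log\ell(W,Z)$ is a sum of $d$ i.i.d. terms, Chebyshev's inequality gives $\varepsilon\to0$. The density

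$$\tilde\ell(w,z)=\ell_1(w,z)+\alpha(w)\beta(z)/\varepsilon$$

is at most $K':=K+d$. It has the same marginals as $\ell$ and is within $\varepsilon$ of it in total variation.

Mark quantities under $\tilde\ell$ by a tilde. Then $\tilde I(W;Z)\le\log K'=I(W;Z)+o(d)$. The variable $|X-\sqrt\theta W|^2/d$ has a bounded second moment under both laws, so its new mean is $1-\theta+o(1)$. The Gaussian maximum entropy bound gives $\tilde I(W;X)\ge I(W;X)-o(d)$, and likewise for $Y$. The identity

$$I(X;Y|W)=I(X;Y)+I(W;Z)-I(W;X)-I(W;Y)$$

holds under both laws, so $\tilde I(X;Y|W)\le I(X;Y|W)+o(d)$.

*Codebook.* Let $L=\lceil\sqrt{n^3K'(1+\sigma^2)}\rceil$. Draw $w_1,\dots,w_L$ i.i.d. from $\gamma$ and set $d\mathbb P_{\mathbf w}=\frac1L\sum_j\tilde\ell(w_j,\cdot)\,d\mathbb P_\rho$. Conditioning on the mixture index shows

$$\mathbb E_{\mathbf w}[I(\mathbb P_{\mathbf w})]\le\log L+\tilde I(X;Y|W).\tag{8}$$

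Let $\mathcal L$ be the density of $\mathbb E_{\mathbf w}[\mathbb P_{\mathbf w}^{\otimes n}]$ with respect to $\mathbb P_\rho^{\otimes n}$. The kernel $\Lambda(w,w')=\mathbb E[\tilde\ell(w,Z)\tilde\ell(w',Z)]$ is at most $K'$ and has $\gamma$-integral one in each argument. With two independent codebooks and independent uniform indices,

$$\mathbb E[\mathcal L^2]=\mathbb E\prod_{i=1}^n\Lambda(w_{j_i},w'_{j'_i}).$$

Call $i$ repeated if both $j_i$ and $j_i'$ have occurred earlier in their respective sequences. Given the earlier indices, this has probability at most $n^2/L^2$. Bound the repeated factors by $K'$. Each remaining factor contains a codeword absent from all earlier factors, so these integrate to one, from last to first. Therefore

$$\mathbb E[\mathcal L^2]\le(1+K'n^2/L^2)^n\le e^{1/(1+\sigma^2)},$$

which implies $\sigma^2\,\mathbb V[\mathcal L]\le1$. By Cauchy–Schwarz and stability,

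$$\mathbb E_{\mathbb P_\rho}[\hat I]\le\mathbb E_{\mathbb P_\rho}[\mathcal L\hat I]+1\le\mathbb E_{\mathbf w}[I(\mathbb P_{\mathbf w})]+1.$$

Inserting (8) and (7) completes the proof. ∎

For fixed $\rho$, let $\eta(\rho)$ be the supremum of $\limsup_{d\to\infty}\mathbb E[\hat I]/I(\mathbb P_\rho)$ over sequences of stable estimators whose sample size and variance under $\mathbb P_\rho$ are at most $e^{o(d)}$.

**Corollary 1.** *For every $m$, we have $1-\eta(\rho)=O(\rho^m)$ as $\rho\to0$. For $\rho>1/2$ we have $\eta(\rho)<1$, and $\eta(\rho)\to1/2$ as $\rho\to1$.*

*Proof.* In view of Theorems 2 and 3, only $\eta\ge1/2$ remains. Take $T=\min\{\frac12\log\frac{d\mathbb P_\rho}{d\mathbb Q},I(\mathbb P_\rho)\}$. The NWJ estimator $T(X^{(1)},Y^{(1)})+1-e^{T(X^{(1)},Y^{(2)})}$ is stable by (1) and $\log x\le x-1$. Under $\mathbb P_\rho$, the log-density ratio has variance $O(d)$, and $\mathbb E_{\mathbb Q}[e^{2T}]\le1$. So the estimator has variance $O(d)$ and mean at least $\frac12I(\mathbb P_\rho)-o(d)$. ∎

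## V. Discussion and Conclusions

Stability does not force a variance exponential in the MI. For weakly correlated Gaussians, the three properties sought in [1] can be achieved together from polynomially many samples. For correlation above $1/2$, no estimator achieves them from subexponentially many.

The construction has two limitations. First, it is not computationally efficient: $\Xi$ averages exponentially many terms, and the exponent $C_m$ is large. Second, stability concerns only the mean. On some non-Gaussian laws it is maintained by rare, very negative outputs, so the estimator is not a confidence bound, in agreement with [3].

We have not determined $\eta(\rho)$ exactly at any fixed $\rho$. Our bounds leave open whether $\eta(\rho)=1$ for all $\rho\le1/2$, and whether Theorem 3 is tight above that value.

## References

[1] G. Wunder, B. Groß, R. Fritschek, and R. F. Schaefer, "A reverse Jensen inequality result with application to mutual information estimation," arXiv:2111.06676.

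[2] J. Song and S. Ermon, "Understanding the limitations of variational mutual information estimators," ICLR, 2020.

[3] D. McAllester and K. Stratos, "Formal limitations on the measurement of mutual information," AISTATS, 2020.

[4] R. Fritschek, R. F. Schaefer, and G. Wunder, "Neural mutual information estimation for channel coding: State-of-the-art estimators, analysis, and performance comparison," arXiv:2006.16015.

[5] D. V. Foster and P. Grassberger, "Lower bounds on mutual information," arXiv:1008.0817.

[6] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[7] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014, Ch. 5.

[8] M. Fathi, "Higher-order Stein kernels for Gaussian approximation," *Studia Math.*, vol. 256, 2021.

[9] P. Bizeul and B. Klartag, "Gaussian-rate polynomial approximation for strongly log-concave measures," arXiv:2612.44755.

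[10] W. Alghamdi and F. P. Calmon, "Measuring information from moments," arXiv:2109.00649.

[11] T. Austin, "Measure concentration and the weak Pinsker property," *Publ. Math. IHÉS*, vol. 128, 2018.

[12] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, 1976.

[13] S. Li and I. Zadik, "Functional inequalities from the fundamental limits of Bayesian estimation," arXiv:2611.05831.

[14] B. Poole, S. Ozair, A. van den Oord, A. Alemi, and G. Tucker, "On variational bounds of mutual information," ICML, 2019.

[15] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[16] H. Robbins, "Statistical methods related to the law of the iterated logarithm," *Ann. Math. Statist.*, vol. 41, 1970.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

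[18] E. Sula and M. Gastpar, "On Wyner's common information in the Gaussian case," arXiv:1912.07083.

[19] A. Derumigny and J. Schmidt-Hieber, "On lower bounds for the bias-variance trade-off," arXiv:2006.00278.
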